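# The Limits of Correlated Noise in Federated Learning with Untrusted Participants

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise-cancelling Gaussian noise lets $n$ workers hide their gradients from an untrusted server at almost no cost, provided that they all cooperate. With $f$ malicious workers, the best known guarantee for this technique, that of CafCor, is $f+1$ times the error of central differential privacy. We determine how far the technique can be pushed. Consider all algorithms that perturb gradients with isotropic Gaussian noise correlated across workers. They may use any number of rounds and any aggregation rule, and may redesign the correlations after every round. We prove that their optimal error in dimension $d$, whenever it is nontrivial, is
$$\widetilde\Theta\left(\frac{d+f^{3/2}\sqrt d+f^2}{n^2\varepsilon^2}\right).$$
Central accuracy therefore survives up to $f\approx d^{1/3}$ malicious workers, and no further. The lower bound comes from an attack that cancels the signal without letting the server clear any worker of suspicion. The matching algorithm keeps the noise of CafCor and evicts workers by statistical tests.

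## 1 Introduction

Federated learning trains a model on data that stay with their owners: a server repeatedly collects gradients from workers and updates the model. This creates two risks. The gradients may expose the data to the server, and malicious (*Byzantine*) workers may send arbitrary vectors. The remedies conflict, since the noise that protects honest workers also gives cover to malicious ones.

**Threat models.** Local differential privacy (DP) requires no trust, but its squared error is $n$ times that of central DP, where the server is trusted. In *secret-based local DP* (SecLDP), each pair of workers shares a secret, from which they derive noise that cancels in the sum. Allouah, Guerraoui and Stephan (2025) combine such noise with a robust filter. Their algorithm, CafCor, has error $\widetilde O\big(\frac{(f+1)d}{n^2\varepsilon^2}+\frac{f}{n\varepsilon^2}\big)$ plus a heterogeneity term, and they ask whether this is optimal.

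The factor $f$ arises because each malicious worker can leave its share of the noise uncancelled. However, training takes many rounds, during which the server could look for the culprits and rebuild the noise without them. A lower bound must therefore control what the server learns about identities as well as about data.

### 1.1 Contributions

We settle the question, up to logarithmic factors, for *correlated-noise algorithms* (Definition 2.2).

**Lower bound.** Every such algorithm has error $\widetilde\Omega\big((d+f^{3/2}\sqrt d+f^2)/(n^2\varepsilon^2)\big)$, capped at a constant, even when all workers hold the same data. The attack behind the middle term only rescales the true gradient.

**Algorithm.** We give an algorithm, AuditCor, that attains this rate under arbitrary heterogeneity. It remains private when all malicious workers collude with the server. It improves the leading term of CafCor by a factor $\min\{f,\sqrt{d/f}\}$ when $f\le d$. A polynomial-time variant improves it by $\min\{f,\sqrt{d/n}\}$ when $n\le d$.

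The table lists errors for $f\ge1$ in units of $C^2/(n^2\rho)$, without logarithms. Here $C$ bounds the gradients and $\rho\asymp\varepsilon^2/\log(1/\delta)$ is at most $1$.

| Method | Error |
|---|---|
| Independent noise (local DP) | $nd$ |
| CafCor, without its heterogeneity term | $fd+fn$ |
| AuditCor, polynomial time | $d+f\sqrt{nd}+fn$ |
| **AuditCor** | $d+f^{3/2}\sqrt d+f^2$ |
| **Lower bound for correlated-noise algorithms** | $d+f^{3/2}\sqrt d+f^2$ |
| Trusted server (clip, average, add noise) | $d+\rho f^2$ |

### 1.2 Related Work

Correlated Gaussian noise was developed for averaging and learning by Sabater et al. (2022) and Allouah et al. (2024), among others. The closest converse is due to Vithana et al. (2024), who optimize the covariance for one round, with linear decoding and dropouts. Asi et al. (2024) prove an error of order $fd$, up to logarithms, for shuffle protocols that sum their messages. Wang et al. (2026) give a one-round defense in the shuffle model whose error grows with the number of attackers. None of these results covers a server that reacts to an attack. Allouah et al. (2023) study privacy and robustness under local DP, and Xiang et al. (2026) do so with a trusted server.

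Our exponents have appeared in a different problem. For non-private robust mean *testing* from independent samples, Canonne et al. (2023) find a statistical barrier at squared distance $f^{3/2}\sqrt d/n^2$, and evidence of a computational one at $f\sqrt{nd}/n^2$. We show that the first quantity governs private *estimation* when the server designs its observations adaptively.

Our Rules 1 and 2 adapt their Gram-matrix and row-sum tests, and our randomized removal follows the filtering method of Diakonikolas et al. (2016). Removing workers through martingale tests goes back to Alistarh et al. (2018). Our $f^2$ lower bound extends an idea of Cheu, Smith and Ullman (2021) from local DP, and our rescaling attack has the form studied by Xie et al. (2019).

Secure multiparty computation can emulate a trusted server (Dwork et al., 2006; Bangalore et al., 2024), so our lower bound cannot extend to all SecLDP protocols. It measures the cost of replacing that machinery by correlated noise, as CafCor does. This cost is polynomial when $d^{1/3}\ll f\ll d$.

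## 2 Problem Statement

There are $n\ge2$ workers and a server. Worker $i$ holds a dataset that defines a loss $\mathcal L_i$ on a closed convex set $\mathcal W\subseteq\mathbb R^d$. The notation $\lesssim$ hides absolute constants, and a tilde hides powers of $\ell:=\log(2n)$, and of $\log(1/\delta)$ in bounds stated with $\varepsilon$.

### 2.1 Robustness

An unknown fixed set $\mathcal H$ of $n-f$ workers is honest, where $f<n/2$. The others send arbitrary vectors. They may know all data, all secrets, the entire past and the honest messages of the current round. They cannot predict future coin tosses.

In *learning*, the error of an output $\hat\theta$ is $\mathbb E[\mathcal L_{\mathcal H}(\hat\theta)-\min\mathcal L_{\mathcal H}]$, where $\mathcal L_{\mathcal H}$ is the average honest loss. In *mean estimation*, worker $i$ holds $g_i\in\mathbb R^d$, and the error is $\mathbb E\|\hat g-\bar g_{\mathcal H}\|^2$, where $\bar g_{\mathcal H}$ is the honest average. Errors are worst-case over inputs and attacks.

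### 2.2 Differential Privacy

**Definition 2.1** (SecLDP; Allouah et al., 2024, 2025). An algorithm is $(\varepsilon,\delta)$-SecLDP if its transcript, conditioned on the secrets of the malicious workers, is $(\varepsilon,\delta)$-DP with respect to replacing one honest dataset. Here the malicious workers act only on the transcript and their own secrets.

**Definition 2.2** (Correlated-noise algorithm). The algorithm runs for any finite number $T$ of rounds. In round $t$, using its coins and all earlier messages, the server chooses a model $\theta_t\in\mathcal W$, a set of workers, and a positive definite matrix $\Sigma_t$ indexed by that set. Each chosen honest worker sends $\nabla\mathcal L_i(\theta_t)+\xi_i^t$, or $g_i+\xi_i^t$ in mean estimation. Conditionally on the past, $\xi^t\sim\mathcal N(0,\Sigma_t\otimes I_d)$. The output is any function of the server's view.

Let $\Lambda_t$ be $\Sigma_t^{-1}$, padded with zeros to size $n\times n$. The algorithm has *budget* $\rho$ if, for every sequence of messages,
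$$2C^2\sum_{t=1}^T(\Lambda_t)_{ii}\le\rho\qquad\text{for all }i.$$

This is the Rényi accounting used for CafCor: shifting gradient $i$ by $2C$ in round $t$ gives a divergence $2\alpha C^2(\Lambda_t)_{ii}$ at order $\alpha$. The budget ignores collusion, which only strengthens the lower bound.

The class contains CafCor, since the server can compute momentums from noisy gradients. It also contains arbitrary noise graphs and banning policies. In the limit of large pairwise variance, it contains Gaussian-noised secure sums over adaptively chosen groups.

### 2.3 Assumptions

We assume $\|g_i\|\le C$, and $\|\nabla\mathcal L_i\|\le C$ on $\mathcal W$, for every dataset. For learning, $\mathcal L_{\mathcal H}$ is $L$-smooth and $\mu$-strongly convex on $\mathcal W$. A domain is needed because these conditions cannot hold together on all of $\mathbb R^d$. We make no assumption on heterogeneity.

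## 3 Algorithm: AuditCor

We describe AuditCor for mean estimation with $\rho\le1$. For learning, it is called once per gradient step.

**Parameters.** Let $K$ be a large absolute constant, $F=100\lceil f+\ell\rceil$, and $k\ge F$ an even integer. Set
$$T=n^2,\qquad\lambda=\sqrt{k\ell(d+k\ell)},\qquad\Theta=K^4\ell^2(d+F\lambda).$$
A vector is *sparse* if it has at most $k$ nonzero entries. If $F>n/4$, the algorithm simply outputs $0$. Otherwise, workers rescale their inputs to $x_i=\frac{\sqrt\rho}{4Cn}g_i$, and the server estimates $s=\sum_{i\in\mathcal H}x_i$.

**Noise.** Let $A_{t-1}$ be the set of workers still active at the start of round $t$. Each active pair draws a mask from $\mathcal N(0,I_d/n)$, which one adds and the other subtracts. Each worker also adds its own $\mathcal N(0,I_d/n)$ noise. In the rescaled units,
$$\Sigma_t=\tfrac1n\big((|A_{t-1}|+1)I-\mathbf 1\mathbf 1^\top\big).$$

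Malicious workers must not know their masks in advance. For each round, the secret of a pair therefore contains a uniform $S\in[0,1)^d$, and the server publishes a fresh uniform $U\in[0,1)^d$ for that pair. The mask is the coordinatewise Gaussian quantile transform of $S+U\bmod1$. It is independent of $S$, and also independent of $U$.

**Statistics.** Let $y_i^t$ be the message of worker $i$, with a missing message read as $0$. Let $Y_i(I)=\sum_{t\in I}y_i^t$. A *dyadic* interval is a set of integers $(a2^q,(a+1)2^q]$, and $I^+$ denotes the interval of the same length just after $I$. Define the centered Gram matrix
$$\Gamma^I_{ij}=\frac1{|I|}\Big(\langle Y_i(I),Y_j(I)\rangle-d\sum_{t\in I}(\Sigma_t)_{ij}\Big).$$

Let $\hat s_t$ be the server's running estimate. The *harm* of worker $j$,
$$a_j(t)=\sum_{r\le t}\langle\hat s_{r-1}-s,\;y_j^r\rangle,$$
measures how much $j$ has pushed the estimate along its current error. The server cannot compute it, because $s$ is unknown. It substitutes for $s$ the sums received in *later* rounds, whose noise $j$ could not foresee.

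To this end, let $\mathcal P(r)$ be the family of maximal dyadic intervals $I$ with $I^+\subseteq[1,r]$. It partitions $[1,r-1]$. It has at most two intervals of each length, since maximality forces $r/2^q-4<a\le r/2^q-2$. Put
$$M_{i,(j,r)}=\sum_{I\in\mathcal P(r)}\frac{\langle Y_j(I),Y_i(I^+)\rangle}{|I|}.$$
In round $t$, the *current columns* of $M$ are $(j,r_j)$ and $(j,r_j-1)$ for $j\in[n]$, where $r_j\le t$ is the latest round in which $j$ was asked to speak. With active set $A$, the estimated harm is
$$\hat a_j=\sum_{r\le t}\langle\hat s_{r-1},y_j^r\rangle-\sum_{i\in A}M_{i,(j,t)}.$$

**Algorithm 1 (AuditCor).** Start with $A=A_0=[n]$ and $\hat s_0=0$. For $t=1,\dots,T$:

1. Each honest $i\in A$ sends $y_i^t=x_i+\xi_i^t$.
2. The server repeatedly executes the first applicable rule below, until none applies. Here $v$ ranges over sparse unit vectors on $A$, and $w$ over sparse unit vectors on the current columns.
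   - **Rule 1:** $|v^\top\Gamma^Iv|>K\lambda$ for some $v$ and some dyadic $I$ ending at $t$.
   - **Rule 2:** $v^\top\Gamma^{\{t\}}\mathbf 1_A>K^2\sqrt F\lambda$ for some $v$.
   - **Rule 3:** $v^\top Mw>K^2\ell\lambda$ for some $v,w$.
   - **Rule 4:** $\hat a_j>\Theta/(KF)$ for some $j\in A$.

   Under Rules 1–3, it takes a maximizing $v$ and evicts one worker from $A$, choosing $i$ with probability $v_i^2$. Under Rule 4, it evicts $j$. If the total number of evictions reaches $F$, it aborts and outputs $0$.
3. The server sets $A_t=A$, $z_t=\sum_{i\in A_t}y_i^t$ and $\hat s_t=\frac1{t+F}\sum_{r\le t}z_r$.

The output is the projection of $4C\hat s_T/\sqrt\rho$ onto the ball of radius $C$.

## 4 Theoretical Analysis

### 4.1 Privacy Analysis

**Theorem 4.1.** AuditCor is a correlated-noise algorithm with budget $\rho$. Given the secrets of all malicious workers, its transcript is $(\alpha,\alpha\rho)$-Rényi DP for every $\alpha>1$. In particular, it is $(\varepsilon,\delta)$-SecLDP if $\varepsilon\le\log(1/\delta)$ and $\rho\le\varepsilon^2/(8\log(1/\delta))$.

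The tests use only the messages, so they cost no privacy. The proof is in Appendix A.

### 4.2 Utility Analysis

**Theorem 4.2.** For $\rho\le1$, the mean estimation error of AuditCor is
$$O\left(\frac{C^2\ell^2}{n^2\rho}\Big(d+F\sqrt{k\ell(d+k\ell)}\Big)\right).$$

The choice $k=F$ gives the optimal rate, and exhaustive search implements the rules in time $n^{O(F)}\mathrm{poly}(d)$. For $k=2n$, sparsity is no constraint and the rules reduce to singular value computations. This is the polynomial-time variant.

The main difficulty is that malicious workers can corrupt the estimates of each other's harm, and can sacrifice themselves one at a time. A single estimate $\hat a_j$ may be far off. We show in Appendix B that the estimates are nevertheless accurate on average over the evicted workers.

### 4.3 Lower Bound

**Theorem 4.3.** For all $n\ge2$, $d\ge1$, $f<n/2$ and $\rho>0$, every correlated-noise algorithm with budget $\rho$ has mean estimation error
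$$\Omega\left(C^2\min\left\{1,\;\frac1{n^2\rho}\Big(d+\frac{f^{3/2}\sqrt d+f^2}{\ell}\Big)\right\}\right).$$
This holds even if all workers hold the same vector.

For the middle term, a random coalition rescales its gradients in each round so as to minimize the signal visible to the server. We restrict the scaling factors to size $O(n/f)$. Because of this restriction, adding one worker to the coalition barely changes the likelihood of the transcript, as long as the server knows little about the gradient. Conversely, as long as no worker can be cleared, every covariance that the server picks loses most of the signal. Appendix C combines these two facts through a stopping argument.

If the covariances are fixed in advance, the same proof gives the larger bound $\Omega(C^2\min\{1,fd/(n^2\rho)\})$, in line with Vithana et al. (2024). So adaptivity is needed to improve the leading term of CafCor.

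### 4.4 Privacy-Utility Trade-off

**Corollary 4.4.** Let $\rho\le1$ and
$$\mathcal E=\min\left\{1,\frac{d+f^{3/2}\sqrt d+f^2}{n^2\rho}\right\}.$$
Among correlated-noise algorithms with budget $\rho$, the optimal mean estimation error is $\widetilde\Theta(C^2\mathcal E)$. The optimal learning error is $\widetilde\Omega(C^2\mathcal E/\mu)$ and $\widetilde O(LC^2\mathcal E/\mu^2)$. The upper bounds come with the privacy guarantee of Theorem 4.1.

There are three regimes. The central DP term dominates for $f\le d^{1/3}$, the middle term for $d^{1/3}\le f\le d$, and the last term for $f\ge d$. For example, take $C=\rho=1$, $d=n^{3/2}$ and $f=\sqrt n$. The guarantee of CafCor is then of constant order. Polynomial-time AuditCor has error $\widetilde O(n^{-1/4})$, and the optimum is $\widetilde\Theta(n^{-1/2})$.

## 5 Conclusion

Correlated Gaussian noise tolerates about $d^{1/3}$ malicious workers at central accuracy, and no design of the correlations or of the aggregator tolerates more. Our results concern rates: AuditCor has large constants and uses $n^2$ rounds per gradient, and we have not evaluated it empirically. The lower bound does not cover other noise laws, noise correlated across rounds, or queries other than gradients. It remains open whether the optimal rate can be attained in polynomial time.

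## References

- D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.
- Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, J. Stephan. On the privacy-robustness-utility trilemma in distributed learning. ICML, 2023.
- Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, R. Guerraoui. The privacy power of correlated noise in decentralized learning. ICML, 2024.
- Y. Allouah, R. Guerraoui, J. Stephan. Towards trustworthy federated learning with untrusted participants. ICML, 2025. arXiv:2505.01874.
- H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Private vector mean estimation in the shuffle model: optimal rates require many messages. arXiv:2404.10201, 2024.
- L. Bangalore, A. Cheu, M. Venkitasubramaniam. PRIME: differentially private distributed mean estimation with malicious security. IACR ePrint 2024/1771.
- C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. arXiv:2307.10273, 2023.
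- A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P, 2021.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves. EUROCRYPT, 2006.
- R. Liptser, A. Shiryaev. *Statistics of Random Processes I*. Springer, 2001.
- I. Mironov. Rényi differential privacy. CSF, 2017.
- C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. *Machine Learning*, 2022.
- S. Vithana, V. Cadambe, F. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. arXiv:2407.03289, 2024.
- S. Wang et al. Defense against poisoning attacks under shuffle-DP. arXiv:2605.00625, 2026.
- M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, L. Su. Optimal Byzantine-resilient federated learning with user-level differential privacy. arXiv:2611.10898, 2026.
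- C. Xie, O. Koyejo, I. Gupta. Fall of empires. UAI, 2019.

## Organization of the Appendix

Appendices A and B analyze the privacy and utility of AuditCor. Appendix C proves the lower bound and can be read independently. Appendix D proves Corollary 4.4.

## A Privacy Analysis: Proof of Theorem 4.1

Condition on the malicious secrets, the published vectors $U$, and the coins of the server and of the malicious workers. The masks between honest workers remain independent Gaussians.

In each round, the number $h$ of active honest workers is at least $n-f-F\ge n/2$. Given the past, their messages have covariance $\frac1n((h+1)I-\mathbf 1\mathbf 1^\top)$ in each coordinate. The inverse of this matrix is $\frac n{h+1}(I+\mathbf 1\mathbf 1^\top)$, whose diagonal entries are at most $4$.

Replacing a dataset moves one $x_i$ by at most $\sqrt\rho/(2n)$. The Rényi divergence of a round is thus at most $\frac\alpha2\cdot\frac\rho{4n^2}\cdot4\le\alpha\rho/T$. Adaptive composition (Mironov, 2017) gives $\alpha\rho$. The same computation with $|A_{t-1}|$ in place of $h$ verifies the budget.

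Finally, $(\alpha,\alpha\rho)$-Rényi DP implies $(\alpha\rho+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP. Optimizing over $\alpha$ gives $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$. ∎

## B Utility Analysis: Proof of Theorem 4.2

### B.1 Preliminaries

If $F>n/4$, then $F\lambda\ge n^2/16$ and the bound is trivial. So assume $F\le n/4$. In this appendix, the constants hidden by $\lesssim$ do not depend on $K$.

For the analysis, set $y_i^t=x_i$ for honest workers evicted before round $t$, and pad $\Sigma_t$ with zeros. After an abort, every worker counts as evicted. Let $N^t=\sum_{i\in\mathcal H}y_i^t-s$, which is a centered Gaussian given the past.

For $S\subseteq A_{t-1}$ we have $\mathbf 1_S^\top\Sigma_t\mathbf 1_S=|S|(1+|A_{t-1}\setminus S|)/n$. Hence
$$\|\Sigma_t\|\le2,\qquad\mathbf 1_{\mathcal H}^\top\Sigma_t\mathbf 1_{\mathcal H}\le F,\qquad\mathbf 1_{A_t}^\top\Sigma_t\mathbf 1_{A_t}\le1+|A_{t-1}\setminus A_t|.\tag{1}$$
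The choice of parameters gives
$$\|x_i\|\le T^{-1/2},\qquad\|s\|\le1,\qquad\max\{F,\sqrt d\}\le\lambda\le d+k\ell,\qquad F\ell\sqrt\Theta\le\Theta/K^2.\tag{2}$$

Let $e_t=\hat s_t-s$ and $\Phi_t=(t+F)\|e_t\|^2$. Then $\Phi_0\le F$ and $(t+F)e_t=(t+F-1)e_{t-1}+(z_t-s)$. Squaring, dividing by $t+F-1$ and summing gives
$$\Phi_t\le F+2\sum_{r\le t}\langle e_{r-1},z_r-s\rangle+\sum_{r\le t}\frac{\|z_r-s\|^2}{r+F-1}.\tag{3}$$

### B.2 Proof Outline

**Honest messages.** We first bound the statistics of honest workers.

**Lemma B.1.** With probability at least $1-n^{-2}$, the following hold in all rounds.

- (a) $|v^\top\Gamma^Iv'|\lesssim\lambda$ for all dyadic $I$ and sparse unit $v,v'$ on $\mathcal H$. If $|I|=1$, either or both vectors may also be $\mathbf 1_{\mathcal H}/\sqrt F$.
- (b) $|v^\top Mw|\lesssim\sqrt K\ell\lambda$ for sparse unit $v$ on $\mathcal H$ and sparse unit $w$ on the current columns.
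- (c) $\big|\sum_{i\in\mathcal H}M_{i,(j,r)}-\langle s,Y_j([1,r-1])\rangle\big|\lesssim\sqrt K\ell\lambda$ for every current column $(j,r)$.
- (d) If $\Phi_r\le\Theta$ for all $r<t$, then $|a_i(t)|\lesssim\ell\sqrt\Theta$ for all $i\in\mathcal H$, and $\big|\sum_{r\le t}\langle e_{r-1},N^r\rangle\big|\lesssim\ell\sqrt{F\Theta}$.

Call this event $\mathcal G$.

**Filtering.** Rules 1–3 remove few workers and keep each round's sum small.

**Lemma B.2.** The probability that $\mathcal G$ holds and Rules 1–3 evict at least $F/2$ workers is at most $n^{-2}$.

**Lemma B.3.** On $\mathcal G$, every completed round satisfies $\|z_t-s\|^2\lesssim d(1+|A_{t-1}\setminus A_t|)+K^2F\lambda$.

**Accuracy of the audit.** Call a moment of Step 2 *calm* if none of Rules 1–3 applies.

**Lemma B.4.** Consider $m\le F$ calm moments in chronological order, with repetitions allowed. Let them occur in rounds $t_l$ with active sets $A^{(l)}$. Let $j_l\in A^{(l)}$ be distinct workers such that every column $(j_l,t_l)$ is still current at the last moment. On $\mathcal G$, with $\hat a_{j_l}$ evaluated at moment $l$,
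$$\Big|\sum_{l=1}^m\big(\hat a_{j_l}-a_{j_l}(t_l)\big)\Big|\lesssim\Theta/K^2.$$

### B.3 Proof of Theorem 4.2

Assume that $\mathcal G$ holds and that Rules 1–3 evict fewer than $F/2$ workers. We show by induction that round $t$ is completed and that $\Phi_t\le\Theta$. The induction hypothesis makes (d) available up to time $t$.

*No abort.* Suppose that Rule 4 evicts $F/4$ honest workers by some moment of round $t$. Each such eviction happens at a calm moment, and its column stays current forever. The estimated harms of these workers sum to more than $\Theta/(4K)$. Their true harms sum to $O(F\ell\sqrt\Theta)=O(\Theta/K^2)$, by (d) and (2). For large $K$, this contradicts Lemma B.4. So there are fewer than $F/2+F/4+f\le F$ evictions.

*The potential.* Let $\tau_j$ be the largest $r\le t$ with $j\in A_r$. Then
$$\sum_{r\le t}\langle e_{r-1},z_r-s\rangle=\sum_{r\le t}\langle e_{r-1},N^r\rangle-\sum_{i\in\mathcal H\setminus A_t}\big(a_i(t)-a_i(\tau_i)\big)+\sum_{j\notin\mathcal H}a_j(\tau_j).$$
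The first two terms are $O(\Theta/K^2)$, by (d) and (2).

For a malicious $j$ with $\tau_j\ge1$, consider the end of round $\tau_j$. This moment is calm and has $\hat a_j\le\Theta/(KF)$. The column $(j,\tau_j)$ stays current through round $t$, because $r_j\in\{\tau_j,\tau_j+1\}$. By Lemma B.4, the last term is at most $\Theta/K+O(\Theta/K^2)$.

By Lemma B.3, and since there are at most $F$ evictions, the last sum in (3) is $O(\ell(d+K^2F\lambda))=O(\Theta/K^2)$. Hence $\Phi_t\lesssim\Theta/K$, which closes the induction for large $K$.

*The output.* We obtain $\|e_T\|^2\le\Theta/n^2$. Moreover, $4Cs/\sqrt\rho=\frac{n-f}n\bar g_{\mathcal H}$. The squared error is therefore $O(C^2\Theta/(n^2\rho)+C^2f^2/n^2)$. The excluded events have probability at most $2n^{-2}$, and on them the squared error is at most $4C^2$. ∎

### B.4 Proof of Supporting Lemmas

**Proof of Lemma B.1.** Suppose that $X_t\sim\mathcal N(0,\nu_tI_d)$ given the past, and that $\nu_t$ and $\phi_t\in\mathbb R^d$ are predictable. For a constant $V$, each of the following bounds fails with probability at most $2\exp(-u)$:

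- (i) If $\sum\nu_t\|\phi_t\|^2\le V$ always, then $|\sum\langle\phi_t,X_t\rangle|\le\sqrt{2Vu}$.
- (ii) If $\sum\nu_t\le V$ always, then $\big|\|\sum X_t\|^2-d\sum\nu_t\big|\le2V(\sqrt{du}+u)$.

Bound (i) is the exponential martingale inequality. For (ii), append a Gaussian of variance $V-\sum\nu_t$. The same martingale shows that the padded sum is exactly $\mathcal N(0,VI_d)$. By conditional Jensen, the moment generating function of $\|\sum X_t\|^2-d\sum\nu_t$ is at most that of $V(\chi_d^2-d)$. The usual Chernoff bound then applies.

We take $u$ to be a large multiple of $k\ell$ in (a)–(c), and of $\ell$ in (d).

(a) Fix $I$ and a vector $v$ of norm at most $1$ on $2k$ honest coordinates. If $|I|=1$, we may add $\gamma\mathbf 1_{\mathcal H}/\sqrt F$ with $|\gamma|\le1$. Write $\sum_iv_iY_i(I)=|I|\bar x+X$, where $\bar x=\sum_iv_ix_i$. By (1) and (2), $v^\top\Sigma_tv\lesssim1$ and $|I|\|\bar x\|^2\lesssim k$. Now
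$$v^\top\Gamma^Iv=\frac{\|X\|^2-d\sum_{t\in I}v^\top\Sigma_tv}{|I|}+2\langle\bar x,X\rangle+|I|\|\bar x\|^2.$$
By (i) and (ii), this is $O(\sqrt{du}+u)=O(\lambda)$ in absolute value. Take a union bound over intervals, supports, and $1/4$-nets of the coefficient spheres, which amounts to $\exp(O(k\ell))$ choices. This bounds the operator norm of each restricted quadratic form, and hence the bilinear forms.

(b) Fix $v$, and a sparse unit $w$ on pairs $c=(j_c,r_c)\in[n]\times[0,T]$ with at most two pairs per worker. Define the predictable vectors
$$\phi_t=\sum_cw_c\sum_{I\in\mathcal P(r_c):\,t\in I^+}\frac{Y_{j_c}(I)}{|I|}\,\mathbf 1\{j_c\in A_{\max I}\}.$$
If the columns of $w$ are current, all the indicators equal $1$, and $v^\top Mw=\sum_t\langle\phi_t,\sum_iv_iy_i^t\rangle$.

Rule 1 does not apply at the end of round $\max I$. So every sparse $v'$ on $A_{\max I}$ satisfies
$$\Big\|\sum_jv'_jY_j(I)\Big\|^2\le|I|(2d+K\lambda)\|v'\|^2.$$
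Consider the part of $\phi$ that comes from intervals of one length. The intervals $I^+$ are disjoint, each column uses at most two of them, and each worker has at most two columns. The squared norms of this part, summed over $t$, are thus at most $4(2d+K\lambda)$. There are $O(\ell)$ lengths, so
$$\|\phi\|:=\Big(\sum_t\|\phi_t\|^2\Big)^{1/2}\lesssim\ell\sqrt{K(d+k\ell)}.$$
The inputs $x_i$ contribute at most $\sqrt k\|\phi\|$, by (2) and Cauchy–Schwarz. The noise contributes $O(\sqrt u\|\phi\|)$, by (i). Both are $O(\sqrt K\ell\lambda)$. A union bound over $\exp(O(k\ell))$ supports and net points proves (b).

(c) The difference equals $\sum_t\langle\phi_t,N^t\rangle$, with $\phi$ built from the single column $(j,r)$. Here there are only $O(nT)$ choices, so $u=O(\ell)$ suffices. By (i) and (1), the difference is $O(\sqrt{F\ell}\|\phi\|)=O(\sqrt K\ell\lambda)$.

(d) Apply (i) to $\phi_r=e_{r-1}\mathbf 1\{\Phi_{r-1}\le\Theta\}$, for which $\|\phi\|^2\lesssim\ell\Theta$. Take a union bound over $i$ and $t$. The input $x_i$ contributes at most $\|\phi\|$. ∎

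**Proof of Lemma B.2.** Suppose that (a) and (b) hold up to the current round. This condition is determined before the eviction coin is tossed. We show that the evicted worker is then malicious with probability at least $1/4$. Split the maximizer into its honest and malicious parts, $v=v_{\mathcal H}+v_B$. We need $\|v_B\|^2\ge1/4$.

*Rule 1.* On its support, $v$ is an eigenvector of $\Gamma^I$, and $\gamma=|v^\top\Gamma^Iv|>K\lambda$ is the operator norm of that submatrix. Expanding $v_{\mathcal H}=v-v_B$ gives
$$|v_{\mathcal H}^\top\Gamma^Iv_{\mathcal H}|\ge\gamma(1-3\|v_B\|^2).$$
By (a), the left side is at most $\gamma/4$ for large $K$. Hence $\|v_B\|^2\ge1/4$.

*Rules 2 and 3.* Here $v$ maximizes $v^\top\zeta$, where $\zeta=\Gamma^{\{t\}}\mathbf 1_A$ or $\zeta=Mw$. So $v$ is proportional to $\zeta$ on its support. If $v_{\mathcal H}\ne0$, the unit vector $v'=v_{\mathcal H}/\|v_{\mathcal H}\|$ satisfies $v'^\top\zeta=\|v_{\mathcal H}\|\,v^\top\zeta$.

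For Rule 3, (b) now gives $\|v_{\mathcal H}\|\lesssim1/K$.

For Rule 2, write $\mathbf 1_A=\mathbf 1_{\mathcal H}-\mathbf 1_{\mathcal H\setminus A}+\mathbf 1_{A\setminus\mathcal H}$. By (a), the first two parts contribute $O(\sqrt F\lambda)$ to $v'^\top\zeta$. The third contributes at most $2K\sqrt F\lambda$: split each of the two supports into halves of size at most $k/2$, and use that Rule 1 does not apply. Again $\|v_{\mathcal H}\|\lesssim1/K$.

At most $f$ evictions can hit malicious workers. By stochastic domination and Chernoff's bound, the probability in the lemma is at most $\Pr[\mathrm{Bin}(F/2,1/4)\le f]\le n^{-2}$. ∎

**Proof of Lemma B.3.** Write $A=A_t$, $B=A\setminus\mathcal H$ and $\Gamma=\Gamma^{\{t\}}$. Then
$$\|z_t\|^2=d\,\mathbf 1_A^\top\Sigma_t\mathbf 1_A+\mathbf 1_{A\cap\mathcal H}^\top\Gamma\mathbf 1_{A\cap\mathcal H}+2\cdot\mathbf 1_B^\top\Gamma\mathbf 1_A-\mathbf 1_B^\top\Gamma\mathbf 1_B.$$
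The first term is bounded by (1). The second is $O(F\lambda)$ by (a), since $\mathbf 1_{A\cap\mathcal H}=\mathbf 1_{\mathcal H}-\mathbf 1_{\mathcal H\setminus A}$. The last two are at most $2K^2F\lambda$ and $KF\lambda$, because Rules 2 and 1 do not apply. Finally, $\|s\|\le1$. ∎

**Proof of Lemma B.4.** We first record a fact about matrices $Z$ with at most $F$ rows and $m\le F$ columns. Give each row $i$ an interval $J_i\subseteq[m]$. Suppose that every set $S$ of rows and every interval $Q\subseteq\bigcap_{i\in S}J_i$ satisfy $|\sum_{S\times Q}Z_{il}|\le\tau\sqrt{|S||Q|}$. Then
$$\Big|\sum_i\sum_{l\in J_i}Z_{il}\Big|\lesssim\tau F\ell.\tag{4}$$
To see this, split each $J_i$ into dyadic intervals, at most two of each length. Let $S_Q$ be the set of rows that use $Q$. For each length, $\sum_Q|S_Q|\le2F$ and $\sum_Q|Q|\le F$. Cauchy–Schwarz bounds the contribution of that length by $\sqrt2\tau F$, and there are $O(\ell)$ lengths.

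Now put $Z_{il}=M_{i,(j_l,t_l)}$. By definition,
$$\hat a_{j_l}-a_{j_l}(t_l)=\langle s,y_{j_l}^{t_l}\rangle+\Big(\langle s,Y_{j_l}([1,t_l-1])\rangle-\sum_{i\in\mathcal H}Z_{il}\Big)+\sum_{i\in\mathcal H\setminus A^{(l)}}Z_{il}-\sum_{i\in A^{(l)}\setminus\mathcal H}Z_{il}.$$
We bound the four terms in absolute value.

- The first is at most $\sqrt{2d+K\lambda}\lesssim\sqrt K\lambda$, since Rule 1 does not apply.
- The second is $O(\sqrt K\ell\lambda)$, by (c).
- To sum the third over $l$, use (4) on the evicted honest workers, with $J_i=\{l:i\notin A^{(l)}\}$. Its hypothesis follows from (b).
- To sum the fourth, use (4) on the malicious workers, with $J_i=\{l:i\in A^{(l)}\}$. At moment $\max Q$, all rows of $S$ are active and all columns of $Q$ are current. Rule 3 does not apply then, so the hypothesis holds with $\tau=K^2\ell\lambda$.

The total is $O(K^2\ell^2F\lambda)=O(\Theta/K^2)$. ∎

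## C Lower Bound: Proof of Theorem 4.3

We prove each of the three terms separately and take their maximum. For $f>d$, the middle term is at most $f^2$, so we need it only for $1\le f\le d$.

### C.1 Preliminaries

Rescale so that $C=1$. The budget implies $\sum_t(\Lambda_t)_{ii}\le\rho$. Our distributions over inputs and coalitions do not depend on the server's coins, so we may fix those coins.

**The attack.** Every worker holds the same vector $x\sim\mathcal N(0,\nu I_d)$. A coalition $B$ is drawn independently of $x$. Given $R>0$, let $\sigma_t(B)$ be a minimizer of
$$\sigma^\top\Lambda_t\sigma\quad\text{subject to}\quad\sigma_i=1\ \ (i\notin B),\qquad\sigma_i\in[1-R,1]\ \ (i\in B).\tag{5}$$
When asked, worker $i$ sends $\sigma_{t,i}(B)\,x+\xi_i^t$. This experiment is defined for all $x$ and $B$. It is a legal attack when $\|x\|\le1$ and $|B|\le f$.

**The likelihood.** Put $b_t(B)=\Lambda_t^{1/2}\sigma_t(B)$. Multiply the matrix of messages by $\Lambda_t^{1/2}$, and fill the rows of unchosen workers with independent standard noise. The server then equivalently observes
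$$Z_t=b_t(B)x^\top+W_t,$$
where $W_t$ is a standard Gaussian $n\times d$ matrix. For every set $B$, the vector $b_t(B)$ is a function of $Z_1,\dots,Z_{t-1}$. Define
$$h_t(B)=\sum_{r\le t}Z_r^\top b_r(B),\qquad J_t(B)=\sum_{r\le t}\|b_r(B)\|^2.$$

The law of the transcript for $x=0$ does not depend on $B$. Relative to it, the first $t$ rounds have density $\exp(\langle x,h_t\rangle-J_t\|x\|^2/2)$. Let $q_t(B)$ be the average of this density over $x$. Given $B$ and these rounds,
$$x\sim\mathcal N\Big(\frac{\nu h_t}{1+\nu J_t},\ \frac\nu{1+\nu J_t}I_d\Big).\tag{6}$$

**Lemma C.1.** If $\nu d$, $\Pr[|B|>f]$ and $\Pr[\nu J_T(B)>1]$ are all at most $1/10$, then the error is at least $\nu d/400$.

*Proof.* If $\nu J_T\le1$, the variance in (6) is at least $\nu/2$. A Gaussian gives a ball the most mass when the ball is centered at its mean. So the conditional probability that $\|\hat g-x\|^2\le\nu d/200$ is at most
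$$\Pr[\chi_d^2\le d/100]\le(e/100)^{d/2}<1/5.$$
Also, $\Pr[\|x\|>1]\le1/10$. With probability at least $1/2$, the attack is therefore legal and the squared error exceeds $\nu d/200$. ∎

**The first term.** Take $B=\emptyset$. Then $J_T=\sum_t\mathbf 1^\top\Lambda_t\mathbf 1\le n\sum_t\operatorname{tr}\Lambda_t\le n^2\rho$. Apply Lemma C.1 with $\nu=\min\{1/(10d),1/(n^2\rho)\}$.

### C.2 The Middle Term

Let $1\le f\le d$. Put each worker in $B$ independently with probability $p=f/(10n)$, so that $\Pr[|B|>f]\le1/10$. Set
$$R=\frac3p,\qquad J_\star=30Rn\rho=\frac{900n^2\rho}f,\qquad D=R^2\rho=\frac{J_\star}f,$$
$$\nu=\min\left\{\frac1{10d},\ \frac1{60J_\star}\sqrt{\frac f{d\log(3f)}}\right\}.$$
Then $\nu J_\star\le1$, and
$$\nu d\gtrsim\min\Big\{1,\frac{f^{3/2}\sqrt d}{n^2\rho\sqrt{\log(3f)}}\Big\}.$$
By Lemma C.1, it suffices to prove $\Pr[J_T>J_\star]\le1/10$.

Let $c_t(B)=\Lambda_t\sigma_t(B)$, and let a superscript $+$ denote the positive part. For $i\notin B$, write $B'=B\cup\{i\}$. We use two lemmas, proved in Appendix C.3.

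**Lemma C.2** (Properties of the attack). For every $B$,
$$\|b_t(B)\|^2\le\sum_{i\notin B}c_{t,i}^+(B)-(R-1)\sum_{i\in B}c_{t,i}^+(B).\tag{7}$$
Moreover, for $i\notin B$,
$$\|b_t(B')\|\le\|b_t(B)\|,\qquad\|b_t(B)-b_t(B')\|\le R\sqrt{(\Lambda_t)_{ii}}.\tag{8}$$

**Lemma C.3** (Workers are rarely cleared). For $i\notin B$, let $E_i$ be the event that some $t$ has $J_t(B)\le J_\star$ and $q_t(B)>3q_t(B')$. Then $\Pr[E_i\mid B]\le2/f$.

**Stopping.** Define
$$\psi_t(B)=\mathbf 1\{J_{t-1}(B)\le J_\star\},\qquad X=\mathbb E\sum_t\psi_t(B)\|b_t(B)\|^2\le n^2\rho.$$
By (8), $\psi_t(B)\le\psi_t(B')$. Since $c_t=\Lambda_t^{1/2}b_t$, we also have
$$c_{t,i}^+(B)\le c_{t,i}^+(B')+R(\Lambda_t)_{ii},\qquad c_{t,i}^+(B)\le\|b_t(B)\|\sqrt{(\Lambda_t)_{ii}}.$$
Hence, for $i\notin B$,
$$\psi_t(B)c_{t,i}^+(B)\le\psi_t(B')c_{t,i}^+(B')\,\mathbf 1\{q_{t-1}(B)\le3q_{t-1}(B')\}+R(\Lambda_t)_{ii}+\mathbf 1_{E_i}\psi_t(B)\|b_t(B)\|\sqrt{(\Lambda_t)_{ii}}.\tag{9}$$

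**Change of measure.** The first term on the right depends only on the first $t-1$ rounds. Where its indicator is $1$, the density of these rounds under $B$ is at most three times their density under $B'$. The prior probability of $B$ is $(1-p)/p$ times that of $B'$. The expectation of this term on $\{i\notin B\}$ is thus at most
$$\frac{3(1-p)}p\,\mathbb E\big[\mathbf 1\{i\in B\}\psi_t(B)c_{t,i}^+(B)\big].$$
Since $3(1-p)/p\le R-1$, this is cancelled by the negative term of (7).

**Conclusion.** Multiply (7) by $\psi_t(B)$, take expectations, sum over $t$ and insert (9). By Cauchy–Schwarz, the budget and Lemma C.3,
$$X\le Rn\rho+n\sqrt{2\rho X/f}\le Rn\rho+\frac X2+\frac{n^2\rho}f.$$
So $X\le3Rn\rho=J_\star/10$. If $J_T>J_\star$, the stopped sum also exceeds $J_\star$. Markov's inequality gives $\Pr[J_T>J_\star]\le1/10$, as required.

*Remark.* If the $\Lambda_t$ are fixed in advance, then $\psi_t$ and $c_t$ do not depend on the transcript, and Lemma C.3 is not needed. We may then take $\nu=\min\{1/(10d),1/J_\star\}$. This gives the non-adaptive bound stated in Section 4.3.

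### C.3 Proof of Supporting Lemmas

**Proof of Lemma C.2.** Drop the index $t$. We have $\|b\|^2=\sum_i\sigma_ic_i$. For $i\in B$, first-order optimality in (5) gives
$$\sigma_ic_i=\min\{(1-R)c_i,\,c_i\}\le-(R-1)c_i^+.$$
This proves (7).

The first part of (8) holds because the feasible set grows with $B$. For the second part, use primes for the quantities attached to $B'$. Let $\eta=1-\sigma_i'\in[0,R]$ and $a=\Lambda^{1/2}\mathbf e_i$. The vector $\sigma'+\eta\mathbf e_i$ is feasible for $B$, and $\sigma-\eta\mathbf e_i$ is feasible for $B'$. First-order optimality gives
$$\langle b,\,b'+\eta a-b\rangle\ge0,\qquad\langle b',\,b-\eta a-b'\rangle\ge0.$$
Adding them yields $\|b-b'\|^2\le\eta\langle b-b',a\rangle\le R\sqrt{\Lambda_{ii}}\,\|b-b'\|$. ∎

**Proof of Lemma C.3.** Fix $B$ and $i$, and again use primes for $B'$.

*Continuous time.* For $u\in(t-1,t]$, let $b(u)=b_t(B)$ and $b'(u)=b_t(B')$. Let $dZ=b\,x^\top du+dW$, where $W$ is an $n\times d$ Brownian motion. The unit increments of $Z$ have the law of the transcript under $B$. Define
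$$h=\int dZ^\top b,\qquad J=\int\|b\|^2du,\qquad m=\frac{\nu h}{1+\nu J}.$$
Define $q$ from $h$ and $J$ as before, and define the primed processes likewise. At integer times, these agree with their discrete versions. Itô's formula gives
$$d\log q=\langle bm^\top,dZ\rangle-\tfrac12\|bm^\top\|_F^2\,du,$$
and the same identity holds with primes.

As in (6), $m(u)$ is the conditional mean of $x$ given $Z$ up to time $u$. The innovation theorem (Liptser and Shiryaev, 2001, Chapter 7) states that an Itô process with integrable drift and unit diffusion, minus the integral of the conditional mean of its drift, is a Brownian motion in the filtration of the process. So $\widetilde W=Z-\int bm^\top du$ is a Brownian motion. With $\Delta=bm^\top-b'm'^\top$, we obtain
$$\log\frac q{q'}=G+\frac12\langle G\rangle,\qquad G=\int\langle\Delta,d\widetilde W\rangle,\qquad\langle G\rangle=\int\|\Delta\|_F^2\,du.\tag{10}$$

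*The quadratic variation.* Consider only times at which $J\le J_\star$. By (8) and the budget, $\int\|b-b'\|^2du\le D$ and $0\le J-J'\le2\sqrt{DJ_\star}$. Also,
$$h=Jx+\int dW^\top b,\qquad h-h'=\Big(\int\langle b,b-b'\rangle du\Big)x+\int dW^\top(b-b').$$
The two stochastic integrals are time-changed $d$-dimensional Brownian motions, with clocks at most $J_\star$ and $D$. A standard $d$-dimensional Brownian motion $\beta$ satisfies $\Pr[\sup_{u\le1}\|\beta_u\|^2>5d]\le e^{-d}$, by Doob's inequality for $\exp(0.4\|\beta_u\|^2)$.

Thus, outside an event of probability $3e^{-d}$, the two integrals have squared norms at most $5dJ_\star$ and $5dD$ throughout, and $\|x\|^2\le5\nu d$. Since $\nu J_\star\le1$, we then have
$$\|h\|\le2\sqrt{5dJ_\star},\qquad\|h-h'\|\le2\sqrt{5dD}.$$
It follows that $\|m\|\le2\nu\sqrt{5dJ_\star}$ and
$$\|m-m'\|\le\nu\|h-h'\|+\nu^2(J-J')\|h\|\le6\nu\sqrt{5dD}.$$
Writing $\Delta=(b-b')m^\top+b'(m-m')^\top$, we conclude that
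$$\langle G\rangle\le2D\cdot20\nu^2dJ_\star+2J_\star\cdot180\nu^2dD=\frac{400\nu^2dJ_\star^2}f\le V:=\frac1{9\log(3f)}.$$

*The tail.* If this bound holds and $q>3q'$, then (10) forces $G\ge1/2$. By the exponential martingale inequality, the probability that $G\ge1/2$ at some time with $\langle G\rangle\le V$ is at most $e^{-1/(8V)}\le1/(3f)$. Since $d\ge f$, the total probability is at most $3e^{-f}+1/(3f)\le2/f$. ∎

### C.4 The Last Term

Let $f\ge1$, draw $B$ as in Appendix C.2, and let $a>0$ satisfy
$$a^2=\min\Big\{1,\frac{p^2}{8\rho\log(10n)}\Big\}.$$
We construct an attack on the common input $0$ that imitates an honest run on the common input $(a,0,\dots,0)$. Only the first coordinates of the messages are altered, and we collect them in a vector $y$.

**Hybrids.** Let $x^{(i)}\in\mathbb R^n$ have its first $i$ entries equal to $a$ and the others zero. Let $\mathcal C_i$ be the channel that answers the server's choice of $\Sigma_t$ with $y\sim\mathcal N(x^{(i)},\Sigma_t)$, restricted to the chosen workers.

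If $i$ is chosen, let $\zeta=(\Lambda_t(y-x^{(i-1)}))_i$. The pair $(y_{-i},\zeta)$ determines $y$. Under both $\mathcal C_{i-1}$ and $\mathcal C_i$, the vector $y_{-i}$ has the same law and is independent of $\zeta$. The variable $\zeta$ is Gaussian with variance $(\Lambda_t)_{ii}$. Its mean is $0$ under $\mathcal C_{i-1}$ and $a(\Lambda_t)_{ii}$ under $\mathcal C_i$.

Given a path $\omega$ on $[0,\rho]$, *converter* $i$ resets $y_i$ so that $\zeta$ equals the increment of $\omega$ over the next unused interval of length $(\Lambda_t)_{ii}$. The budget ensures that the path is long enough. Let $P_a$ be the law of Brownian motion with drift $a$. By the strong Markov property, the converter turns $\mathcal C_{i-1}$ into $\mathcal C_i$ if $\omega\sim P_a$. It leaves $\mathcal C_{i-1}$ unchanged in law if $\omega\sim P_0$.

**The attack.** Let $Q$ be the normalized positive part of $P_a-(1-p)P_0$. The total variation distance between $(1-p)P_0+pQ$ and $P_a$ equals the mass of the negative part. Since $a^2\rho\le p$, this mass is at most
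$$P_0\big[a\,\omega(\rho)-a^2\rho/2<\log(1-p)\big]\le\exp\Big(-\frac{p^2}{8a^2\rho}\Big)\le\frac1{10n}.$$

Each $i\in B$ draws an independent path from $Q$ at the start. In every round, the coalition takes the messages prescribed for input $0$ and applies its converters in increasing order.

Averaged over whether $i\in B$, stage $i$ turns $\mathcal C_{i-1}$ into a channel within total variation $1/(10n)$ of $\mathcal C_i$. This holds against any environment that respects the budget, including the later stages followed by the server. By the triangle inequality, the attacked transcript is within $1/10$ of the honest transcript under $\mathcal C_n$.

**Conclusion.** Discard the event $|B|>f$, which has probability at most $1/10$. In one of the two scenarios, the output is then at distance at least $a/2$ from the honest mean with probability at least $0.4$. The error is at least
$$a^2/10\gtrsim\min\{1,f^2/(n^2\rho\ell)\}.$$
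This completes the proof of Theorem 4.3. ∎

## D Proof of Corollary 4.4

The claim for mean estimation follows from Theorem 4.3 and from Theorem 4.2 with $k=F$, since the error of AuditCor never exceeds $4C^2$.

**Lower bound for learning.** Let $\mathcal W$ be the ball of radius $C/(2\mu)$. Give every worker the loss $\frac\mu2\|\theta\|^2+\langle x,\theta\rangle$, where $\|x\|\le C/2$. Its gradient $\mu\theta+x$ has norm at most $C$ on $\mathcal W$. Subtracting the known vector $\mu\theta_t$ from the messages turns a learning algorithm into a mean estimation algorithm within the same budget. The excess loss is $\|\mu\hat\theta+x\|^2/(2\mu)$, so Theorem 4.3 applies to the estimate $-\mu\hat\theta$.

**Upper bound for learning.** Take $N=\lceil8(L/\mu)\log n\rceil$ steps. At the iterate $\theta$, run AuditCor afresh with budget $\rho/N$ to obtain $\hat g=\nabla\mathcal L_{\mathcal H}(\theta)+e$. Then move to the minimizer $\theta^+$ of $\langle\hat g,\theta'-\theta\rangle+L\|\theta'-\theta\|^2$ over $\theta'\in\mathcal W$. Budgets and Rényi divergences add over the steps.

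Smoothness and Young's inequality give
$$\mathcal L_{\mathcal H}(\theta^+)\le\mathcal L_{\mathcal H}(\theta)+\langle\hat g,\theta^+-\theta\rangle+L\|\theta^+-\theta\|^2+\frac{\|e\|^2}{2L}.$$
Let $\theta_\star$ minimize $\mathcal L_{\mathcal H}$, and put $\gamma=\mu/(4L)$. The right side can only increase if we replace $\theta^+$ by $\theta+\gamma(\theta_\star-\theta)$. Let $\Delta$ and $\Delta^+$ be the excess losses at $\theta$ and $\theta^+$. Strong convexity and Young's inequality give
$$\langle\hat g,\theta_\star-\theta\rangle\le-\Delta-\frac\mu4\|\theta_\star-\theta\|^2+\frac{\|e\|^2}\mu.$$
Therefore $\Delta^+\le(1-\gamma)\Delta+\frac3{4L}\|e\|^2$.

The initial excess loss is at most $C^2/(2\mu)$, and $(1-\gamma)^N\le n^{-2}\le\mathcal E$. At every step, $\mathbb E\|e\|^2=\widetilde O(NC^2\mathcal E)$. Unrolling the recursion gives an error of $\widetilde O(NC^2\mathcal E/\mu)=\widetilde O(LC^2\mathcal E/\mu^2)$. ∎
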